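# Two Clocks and One Parameter Make Parametric Timed Games Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Parametric Timed Games explore zones forward and propagate winning states backward, and recent work makes them scale by abstracting the zones. We show that the problem stays undecidable when no zones are left to save, with the fewest possible clocks and parameters. For reachability games with two clocks and one parameter $p\in(0,1)$, no algorithm separates the games in which no value of $p$ is winning from those in which all but finitely many are. This holds even if $p$ occurs in a single guard and the zone graph has one zone per location. The existence of a winning value is also undecidable with two parametric clocks and one integer parameter. Both results come from simulating the equations over sets of numbers studied by Jeż and Okhotin. They yield a complete classification by the numbers of clocks, parametric clocks and parameters. Finally, with two parametric clocks and one rational parameter, undecidability persists if the game is turn-based, and also if the environment acts at most once.

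## 1 Introduction

Parametric Timed Automata (PTA) [2] extend timed automata [1] with unknown timing constants. Parametric Timed Games (PTG) [17, 18] add an adversary, and ask for which values of these constants a controller can force a visit to a target. The problem is undecidable in general. It is attacked by a semi-algorithm [10, 17] with two interleaved phases: a forward phase builds a graph of parametric zones, and a backward phase computes the winning part of each zone.

Dahlsen-Jensen, Petrucci and van de Pol [12] recently developed a framework of abstractions for the forward phase, which shrinks the graph and leaves the backward phase exact. Their experiments show large gains, but also that graphs of equal size can have very different solving times. The algorithm can even diverge on a finite graph [10]. This raises two questions. Could a better backward phase solve all games whose zone graph is small? And how many clocks and parameters can a terminating algorithm handle at all?

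**Contributions.** We answer both questions for reachability objectives, in the semantics of [10, 11, 12], where the environment has priority when both players act at the same instant. The *emptiness problem* asks whether no parameter valuation is winning.

1. With two clocks and one parameter $p\in(0,1)$, an empty solution set cannot be distinguished from a cofinite one (Theorem 2, Corollary 1). The games have one zone per location and mention $p$ in one guard. It follows that two-clock timed games with constants $0,1,\alpha$ are undecidable for every fixed irrational $\alpha\in(0,1)$.
2. Every set of positive integers defined by a unary conjunctive grammar is the solution set of a game with two clocks and one parameter (Theorem 1). So emptiness is undecidable with two parametric clocks and one integer parameter.
3. Together with two decidable cases, these results classify the emptiness problem (Theorem 3). The table below holds for every positive bound on the number of parameters.
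4. With two parametric clocks and one rational parameter, emptiness remains undecidable if every run contains at most one uncontrollable transition (Theorem 4), and also if the game is turn-based (Theorem 5). In the first case the game can be fixed, with an interval for the parameter as the only input.

| Clocks | Integer parameters | Rational parameters |
|---|---|---|
| One clock | decidable | decidable |
| Two or more, one parametric | decidable | **undecidable** |
| Two or more parametric | **undecidable** | **undecidable** |

The main idea is that two clocks can subtract *sets*. From $(x,y)=(0,v)$, the controller waits for a time $\delta$. The environment then resets one clock, and so keeps either $v+\delta$ or $\delta$ for inspection. If these values must lie in $Y$ and $Z$ respectively, the controller wins exactly when $v\in Y-Z$.

**Related work.** For PTA, emptiness is undecidable with three parametric clocks [2], even with one integer parameter [5]. It is decidable with one parametric clock and integer parameters [2, 5]. Miller [20] proved undecidability with one rational parameter, one parametric clock and three other clocks, and also for timed automata with irrational constants. See [3] for a survey. With two parametric clocks and one integer parameter, the discrete-time problem is decidable [9] and EXPSPACE-complete [13]. Theorem 1 shows that this does not extend to games.

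The closest negative result is due to Tan and Wang [23], who prove undecidability for PTA with two clocks and *two* integer parameters. Games inherit that bound. To our knowledge, no undecidability result was known for PTG with two clocks and one parameter. Decidable classes of PTG have been obtained by restricting how parameters occur in guards [17, 18].

Section 3 relies on results of Jeż and Okhotin [14, 15, 16] about conjunctive grammars [22]. Section 4 adapts known arguments for automata [2, 4, 5, 8] to games. Section 5 uses three familiar devices: storing a number in the difference of two clocks [2, 9], letting an opponent challenge a guess [7], and the classical fact that Euclid's algorithm describes first-return maps of a rotation. First-return maps of interval exchanges are also used in [23].

**Outline.** Section 2 fixes the definitions. Section 3 proves the main undecidability results, and Section 4 completes the classification. Section 5 treats restricted environments, and Section 6 concludes.

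## 2 Preliminaries

### 2.1 Parametric Timed Games

A *PTG* has finite sets of locations, clocks, parameters and transitions, an initial location $\ell_0$, an invariant for each location, and a set of target locations. Each transition is *controllable* or *uncontrollable*, and has a guard and a set of clocks to reset. Guards and invariants are conjunctions of atomic constraints $x\sim\theta$, $x-y\sim\theta$ and $\theta\sim0$. Here $x,y$ are clocks, ${\sim}\in\{<,\le,=,\ge,>\}$, and $\theta$ is an affine term in the parameters with rational coefficients. A clock is *parametric* if it shares an atomic constraint with a parameter.

Fix a non-negative parameter valuation. A *state* $s$ is a location with non-negative real clock values that satisfy its invariant. We write $s+\delta$ for the result of a delay $\delta$. A transition is *enabled* if its guard holds and it leads to a state.

In each round, the controller proposes a delay $\delta$ and a controllable transition enabled after that delay. The environment may pre-empt it with an uncontrollable transition after any delay $\delta'\le\delta$, but is never obliged to move. The controller wins by reaching a target. This gives the usual fixed-point description [10, 11].

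**Definition 1 (winning states).** The set $W$ of winning states is the least set that contains all states at target locations and is closed under the following rule.

> **(W)** Suppose that $s+\delta$ is a state, that some enabled controllable transition leads from $s+\delta$ into $W$, and that for all $\delta'\in[0,\delta]$ every uncontrollable transition enabled at $s+\delta'$ leads into $W$. Then $s\in W$.

The *solution set* consists of the valuations for which $\ell_0$ with all clocks zero is a winning state. Parameters range over $\mathbb Q_{\ge0}$ or over $\mathbb N$, and the definition also makes sense for real values.

In the games we construct, the only non-trivial invariant is a constraint on the parameter at $\ell_0$. The forced transitions of [11] therefore play no role. The clocks are $x$ and $y$, and their values are listed in this order.

### 2.2 Zone graphs

A *zone* is a conjunction of atomic constraints, viewed as a set of clock and parameter valuations. The *canonical zone graph* [12] starts from the time successors of the initial states. The successor of a zone along a transition is obtained by intersecting with the guard, applying the reset and letting time pass within the invariant. An *abstraction* in the sense of [12] replaces each zone by a zone that contains it, at the same location. Several zones may be replaced by the same one.

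### 2.3 Equations over sets of numbers

**Definition 2 (additive system).** An additive system $\Sigma$ has finitely many variables, which range over sets of positive integers. Each variable has one equation, of one of the forms
$$X=\{1\},\qquad X=Y\cup Z,\qquad X=Y\cap Z,\qquad X=Y+Z,$$
where $Y+Z=\{i+j: i\in Y,\ j\in Z\}$. The value of a designated start variable in the least solution is $L(\Sigma)$.

The least solution is the union of the finite iterates that start from empty sets. We freely use nested expressions, since naming subexpressions by new variables preserves the least solution.

Additive systems are the conjunctive grammars over one letter that do not generate the empty word. This follows from the effective binary normal form of [22], which also allows the empty word to be detected and removed. We use the following results.

**Fact 1 (Jeż and Okhotin).**

1. It is undecidable, given $\Sigma$, whether $L(\Sigma)=\emptyset$ [15].
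2. For some $\Sigma$, the set $L(\Sigma)$, written in binary, is EXPTIME-complete [16].

## 3 Undecidability with two clocks

### 3.1 Games that subtract sets

For $Y,Z\subseteq\mathbb R_{\ge0}$, let
$$Y\ominus Z=\{u-w: u\in Y,\ w\in Z,\ u\ge w\}.$$

**Definition 3 (difference system).** A difference system is defined like an additive system, but its variables range over subsets of $\mathbb R_{\ge0}$ and its equations have the forms
$$X=I,\qquad X=Y\cup Z,\qquad X=Y\cap Z,\qquad X=Y\ominus Z.$$
The constant $I$ is $\{1\}$, $\{p\}$ or the open interval $(0,1)$.

For each value of $p$, the least solution is again the union of the finite iterates.

We turn a difference system into a game. Each variable $X$ gives two locations. Being in $X_y$ with clocks $(0,v)$ stands for the claim $v\in X$, and so does being in $X_x$ with clocks $(v,0)$. An *exit* is a controllable transition to a new target location without outgoing transitions. Transitions have no guard and no reset unless one is stated. The transitions from $X_y$ are as follows.

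- If $X=I$, there is an exit with guard $x=0\wedge y\in I$.
- If $X=Y\cup Z$, there are controllable transitions with guard $x=0$ to $Y_y$ and to $Z_y$.
- If $X=Y\cap Z$, there is an exit, and there are uncontrollable transitions to $Y_y$ and to $Z_y$.
- If $X=Y\ominus Z$, there is a controllable transition to a new location $X'_y$. That location has an exit, an uncontrollable transition that resets $x$ and leads to $Y_y$, and an uncontrollable transition that resets $y$ and leads to $Z_x$.

The transitions from $X_x$ are obtained by exchanging $x$ and $y$ throughout. From $\ell_0$, a controllable transition resets $x$ and leads to $S_y$, where $S$ is the start variable. The invariant of $\ell_0$ may restrict $p$. We delete the locations to which no path leads from $\ell_0$.

**Lemma 1 (simulation).** For every real $p\ge0$ allowed at $\ell_0$, the controller wins this game if and only if $S\neq\emptyset$ in the least solution. The canonical zone graph has one zone per location.

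*Proof.* We show that $(X_y,(0,v))$ is winning exactly when $v\in X$, and likewise for $(X_x,(v,0))$. By symmetry we discuss only $X_y$.

Consider first a location whose only controllable transition is an unguarded exit. If all uncontrollable successors of a state there are winning, then (W) applies with $\delta=0$. Conversely, every application of (W) to that state has these successors among its premises, since $\delta'=0$ is always allowed.

Suppose that $(X_y,(0,v))$ is winning. We use induction on its derivation by (W).

- For a constant, the guard forces $\delta=0$ and $v\in I$.
- For a union, the guard forces $\delta=0$, so $v\in Y$ or $v\in Z$.
- For an intersection, the observation above gives $v\in Y$ and $v\in Z$.
- For a difference, $(X'_y,(\delta,v+\delta))$ was derived earlier for some $\delta\ge0$. By the observation, so were $(Y_y,(0,v+\delta))$ and $(Z_x,(\delta,0))$. Hence $v+\delta\in Y$ and $\delta\in Z$.

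In each case $v\in X$.

For the converse, we use induction on the iteration in which $v$ enters $X$. For constants, unions and intersections, (W) applies with $\delta=0$. For a difference, there is a $\delta$ such that $v+\delta\in Y$ and $\delta\in Z$ at an earlier iteration. Then $(X'_y,(\delta,v+\delta))$ is winning, and the controller reaches it by waiting $\delta$.

From $\ell_0$, the controller can enter $S_y$ with any $v\ge0$. This proves the first statement.

For the second, we omit the constraint on $p$, which is carried along unchanged. The zone at $\ell_0$ is $x=y$, and its successor is $x\le y$. From the zone $x\le y$, a transition with guard $x=0$ or no guard, which resets $x$ or nothing, gives $x\le y$ again. An unguarded reset of $y$ gives $y\le x$. By symmetry, every location with subscript $y$ has the single zone $x\le y$, and every location with subscript $x$ has the single zone $y\le x$. Each target has one incoming transition, and therefore one zone. ∎

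### 3.2 An integer parameter

Three subtractions give an addition, provided that an upper bound on the result is available. The parameter can serve as this bound.

**Theorem 1.** From an additive system $\Sigma$ one can compute a PTG with two clocks, one parameter and one zone per location, whose solution set is exactly $L(\Sigma)$. This holds whether the parameter is integer or rational. In particular, emptiness is undecidable with two parametric clocks and one integer parameter.

*Proof.* For $Y,Z\subseteq\mathbb R_{\ge0}$,
$$\{p\}\ominus\bigl((\{p\}\ominus Y)\ominus Z\bigr)=(Y+Z)\cap[0,p],\qquad \{p\}\ominus(\{p\}\ominus\{1\})=\{1\}\cap[0,p].$$
Replace the sums and constants of $\Sigma$ by these expressions. If a sum is at most $p$, then so are both summands. By induction, each iterate of the new system is therefore the corresponding iterate of $\Sigma$ intersected with $[0,p]$.

Take as the new start variable the intersection of the old one with $\{p\}$. It is non-empty exactly when $p\in L(\Sigma)$. Now apply Lemma 1 and Fact 1(1). ∎

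For integer $p$, all sets in this system consist of integers. The same proof therefore works in discrete time, which is the setting of the decidability results [9, 13] for automata.

*Example 1.* Jeż [14] showed that the least solution of
$$\begin{aligned}X_1&=\bigl((X_1+X_3)\cap(X_2+X_2)\bigr)\cup\{1\},& X_2&=\bigl((X_1+X_1)\cap(X_2+X_6)\bigr)\cup\{2\},\\ X_3&=\bigl((X_1+X_2)\cap(X_6+X_6)\bigr)\cup\{3\},& X_6&=(X_1+X_2)\cap(X_3+X_3)\end{aligned}$$
is $X_i=\{i\cdot4^n:n\ge0\}$. So some two-clock game is won exactly when $p$ is a power of $4$. By Fact 1(2), another has an EXPTIME-complete solution set.

### 3.3 A bounded rational parameter

We now represent an integer $n$ by the fractional part of $np$. For rational $p$, these points eventually repeat, and a sum could overflow unnoticed. We detect overflow with two parity bits, so that the simulation is sound for every $p$.

Let $\operatorname{den}(p)$ be the denominator of $p$ in lowest terms, with $\operatorname{den}(p)=\infty$ for irrational $p$.

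**Theorem 2.** From an additive system $\Sigma$ one can compute a PTG with two clocks and one parameter $p\in(0,1)$ such that:

1. the controller wins for a real $p\in(0,1)$ if and only if $L(\Sigma)$ contains a number smaller than $\operatorname{den}(p)$;
2. at most one guard mentions $p$, namely a guard $x=0\wedge y=p$ on a transition into a target, and all other guards compare clocks with $0$ and $1$;
3. the canonical zone graph has one zone per location.

*Proof.* Let $q=\operatorname{den}(p)\ge2$, let $N=\{n\in\mathbb N:1\le n<q\}$, and let $U=(0,1)$. For $n\ge1$, define
$$\varphi(n)=np-\lfloor np\rfloor,\qquad \tau(n)=(n,\lfloor np\rfloor)\bmod2\ \in\mathbb Z_2^2 .$$
On $N$, the map $\varphi$ is injective and takes its values in $U$. All equations below are syntactically independent of the value of $p$.

**Addition modulo 1.** For $Y,Z\subseteq U$, put
$$\begin{aligned}Y\oplus_0Z&=U\cap\bigl(\{1\}\ominus((\{1\}\ominus Y)\ominus Z)\bigr)=U\cap(Y+Z),\\ Y\oplus_1Z&=U\cap\bigl(Y\ominus(\{1\}\ominus Z)\bigr)=U\cap(Y+Z-1).\end{aligned}$$
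Let $i,j\in N$, and let $\gamma=\lfloor\varphi(i)+\varphi(j)\rfloor\in\{0,1\}$ be their carry. Then
$$\varphi(i+j)=\varphi(i)+\varphi(j)-\gamma,\qquad \tau(i+j)=\tau(i)+\tau(j)+(0,\gamma).\tag{1}$$
Since $i+j<2q$, we have $\varphi(i+j)=0$ exactly when $i+j=q$. Hence
$$\{\varphi(i)\}\oplus_{\gamma'}\{\varphi(j)\}=\begin{cases}\{\varphi(i+j)\}&\text{if }\gamma'=\gamma\text{ and }i+j\ne q,\\ \emptyset&\text{otherwise.}\end{cases}\tag{2}$$

**Parities.** Introduce four variables $T_\sigma$, for $\sigma\in\mathbb Z_2^2$, with equations
$$T_\sigma=P_\sigma\cup\bigl(T_{\sigma+(1,0)}\oplus_0\{p\}\bigr)\cup\bigl(T_{\sigma+(1,1)}\oplus_1\{p\}\bigr).$$
The term $P_\sigma$ is $\{p\}$ for $\sigma=(1,0)$ and is omitted otherwise. We have $\varphi(1)=p$ and $\tau(1)=(1,0)$. By (1) and (2), the $n$-th iteration adds $\varphi(n)$ to $T_{\tau(n)}$ if $n<q$, and adds nothing if $n\ge q$. So the least solution is
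$$T_\sigma=\{\varphi(n):n\in N,\ \tau(n)=\sigma\}.$$
By injectivity, for $n\in N$ the point $\varphi(n)$ lies in $T_{\tau(n)}$ and in no other $T_\sigma$.

**Addition without overflow.** Define
$$Y\boxplus Z=\bigcup_{\sigma,\sigma'\in\mathbb Z_2^2}\ \bigcup_{\gamma\in\{0,1\}}T_{\sigma+\sigma'+(0,\gamma)}\cap\bigl((Y\cap T_\sigma)\oplus_\gamma(Z\cap T_{\sigma'})\bigr).$$
We claim that, for all $A,B\subseteq N$,
$$\varphi(A)\boxplus\varphi(B)=\varphi\bigl((A+B)\cap N\bigr).\tag{3}$$
By (1) and (2), a pair $i\in A$, $j\in B$ can contribute only the point $\varphi(i+j)$. It does so exactly when $i+j\ne q$ and $\varphi(i+j)\in T_{\tau(i+j)}$. These conditions hold if $i+j<q$.

If $i+j>q$, write $p=a/q$ in lowest terms. Then $i+j-q\in N$, and
$$\varphi(i+j)=\varphi(i+j-q),\qquad \tau(i+j)=\tau(i+j-q)+(q,a)\pmod 2.$$
The numbers $a$ and $q$ are not both even, so the two values of $\tau$ differ. Thus $\varphi(i+j)\notin T_{\tau(i+j)}$, which proves (3).

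**The game.** In $\Sigma$, replace $\{1\}$ by $\{p\}$ and $+$ by $\boxplus$, and add the equations for the $T_\sigma$. Those equations do not involve the variables of $\Sigma$, so we may solve them first. By (3) and induction on the iteration, a variable whose value in $\Sigma$ is $A$ now has the value $\varphi(A\cap N)$. Lemma 1, with the invariant $0<p<1$ at $\ell_0$, gives statements 1 and 3.

For statement 2, represent all occurrences of $\{p\}$ by one variable. In the game, the subscript of a location changes only on passing to the right operand of $\ominus$. In the expressions for $Y\oplus_0Z$ and $Y\oplus_1Z$, each of $Y$ and $Z$ lies inside an even number of right operands. Therefore the variables of $\Sigma$, the $T_\sigma$ and the variable for $\{p\}$ are reached only with subscript $y$. ∎

### 3.4 Consequences for state-space abstractions

**Corollary 1.** Consider the PTG with two clocks and one parameter $p\in(0,1)$ that satisfy statements 2 and 3 of Theorem 2.

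1. No algorithm separates the games in which no $p$ is winning from those in which all but finitely many $p\in(0,1)$ are winning.
2. For each fixed irrational $\alpha\in(0,1)$, it is undecidable whether the controller wins for $p=\alpha$.

*Proof.* In the game of Theorem 2, no value wins if $L(\Sigma)=\emptyset$. Otherwise, the only losing values are the finitely many fractions with denominator at most $\min L(\Sigma)$. Both claims follow from Fact 1(1). ∎

*Remark 1.* On these games the forward phase ends after one zone per location, and no abstraction in the sense of [12] can lower that number. Yet no backward procedure, however it is accelerated, is both correct and terminating on all of them. Approximation does not help either. One cannot compute the Lebesgue measure of the real solution set with error less than $1/2$, or decide whether the set meets a fixed non-empty open subinterval of $(0,1)$.

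## 4 The decidable cases

**Proposition 1.** For a PTG with one clock and any number of rational parameters, the solution set is a computable finite union of polyhedra.

*Proof.* Let $\Theta$ contain $0$ and all terms compared with the clock $x$. Partition the clock and parameter valuations into finitely many *cells*, according to the signs of $x-\theta$ and $\theta-\theta'$ for $\theta,\theta'\in\Theta$, and the signs of the terms in constraints without a clock.

Guards and invariants are unions of cells. The cell of a valuation determines its cell after a reset. It also determines the sequence of cells visited as time passes. Hence one round of applications of (W) maps a set that is a union of cells at each location to another such set, effectively. There are finitely many such sets, so the iteration stabilises. The solution set is the section of the result at $\ell_0$ and $x=0$. ∎

**Proposition 2.** For a PTG with one parametric clock, any number of other clocks and any number of integer parameters, the solution set is effectively definable in Presburger arithmetic.

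*Proof.* Rescale time so that all terms have integer coefficients. Constraints on the difference of two distinct clocks contain no parameter, since only one clock is parametric. We remove them in the usual way [6], by storing their truth values in the locations and splitting the resetting transitions into cases.

Let $x$ be the parametric clock, and fix an integer valuation. Define an infinite word $w=w_0w_1\cdots$ over a finite alphabet. The letter $w_n$ lists the signs of $n-\theta$ for all terms $\theta$ compared with $x$, and the truth values of the constraints without a clock.

Refine the region equivalence [1] so that the integer and fractional parts of $x$ are tracked however large $x$ is. A class of states is then a pair $(n,\rho)$ with $n=\lfloor x\rfloor$. The component $\rho$ consists of the location and the joint region of the other clocks and the fractional part of $x$. It ranges over a finite set that does not depend on the parameters.

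As in every timed game with integer constants, $W$ is a union of classes [19]. It is the least set of classes closed under the following rule. A class is winning if its location is a target. It is also winning if all its uncontrollable successors are winning, and either some controllable successor or its immediate time successor is winning.

The successors of $(n,\rho)$ have first component $0$, $n$ or $n+1$. They are determined by $\rho$, $w_0$, $w_n$ and $w_{n+1}$. With one set variable for each $\rho$, monadic second-order logic over $w$ can therefore express that the initial class exists and belongs to every set closed under the rule. By the theorems of Büchi and McNaughton [24], we can compute a deterministic Muller automaton, independent of the valuation, that accepts $w$ exactly when the valuation is winning.

Now fix the relative order of $0$ and the terms $\theta$, and the truth values of the constraints without a clock. This gives finitely many Presburger-definable cases. In each case
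$$w=\beta_1^{d_1}\cdots\beta_r^{d_r}\beta^\omega,$$
where the letters are fixed and the $d_i$ are affine in the parameters. The action of $\beta_i^{d}$ on the states of the automaton is effectively ultimately periodic in $d$. So acceptance is a Presburger condition on $d_1,\dots,d_r$. ∎

**Theorem 3 (classification).** Fix $1\le k'\le k$ and $m\ge1$. Consider the PTG with at most $k$ clocks, of which at most $k'$ are parametric, and with at most $m$ parameters.

1. For rational parameters, emptiness is decidable if and only if $k=1$.
2. For integer parameters, emptiness is decidable if and only if $k'=1$.

*Proof.* Statement 1 follows from Proposition 1 and Corollary 1. Statement 2 follows from Proposition 2 and Theorem 1. ∎

## 5 Restricted environments

The environment of Section 3 acts an unbounded number of times, and it reacts at the very instant chosen by the controller. Applications often have weaker adversaries, such as the one with a fixed energy budget in the case study of [12]. For a rational parameter, we show that either of these two abilities can be removed.

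The constructions are independent of Fact 1. They use two parametric clocks, and we do not claim the cofiniteness or zone-graph properties of Section 3 for them.

### 5.1 Register programs

A *scale* is a pair of reals $(a,b)$ with $a>b>0$. At this scale, a register $v\in[0,a)$ supports the partial operations below. The last column implements each operation at scale $(1,p)$ by a sequence of controllable transitions, where $(g;z)$ has guard $g$ and resets clock $z$.

| Operation | Condition | New value $v'$ | Transitions |
|---|---|---|---|
| $\mathsf{add}_0$ | $v+b<a$ | $v+b$ | $(x=p\wedge y<1;\,x)$ |
| $\mathsf{add}_1$ | $v+b\ge a$ | $v+b-a$ | $(y=1\wedge x\le p;\,y)\ (x=p;\,x)$ |
| $\mathsf{sub}_0$ | $v\ge b$ | $v-b$ | $(y=1;\,y)\ (y=p\wedge x\le1;\,y)\ (x=1;\,x)$ |
| $\mathsf{sub}_1$ | $v<b$ | $v-b+a$ | $(y=p\wedge x>0;\,y)\ (x=1;\,x)$ |
| $\mathsf{zero}$ | $v=0$ | $v$ | $(x=0\wedge y=0;\,x)$ |
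| $\mathsf{pos}$ | $v>0$ | $v$ | $(x=0\wedge y>0;\,x)$ |
| $\mathsf{skip}$ | none | $v$ | $(x=0;\,x)$ |

The equalities determine all delays. From $(0,v)$, each sequence can be completed exactly when the condition holds, and it then ends in $(0,v')$. The operations $\mathsf{add}_i$ and $\mathsf{sub}_i$ are mutually inverse, so their conditions can be tested without changing $v$.

**Definition 4 (walks and programs).** A *walk* is a finite nondeterministic automaton whose edges are labelled by these operations. It *accepts* the values $v$ from which it can reach an accepting node. A *program* may use two further labels, where $S$ is the set accepted by a given walk:

- $\mathsf{check}\ S$ requires $v\in S$;
- $\mathsf{slide}\ S$ replaces $v$ by any $w$ such that the closed segment between $v$ and $w$ lies in $S$.

**Lemma 2.** From a program one can compute a PTG with two clocks and one parameter $p\in(0,1)$, in which every run contains at most one uncontrollable transition. The controller wins it if and only if the program, at scale $(1,p)$, can reach an accepting node from $v=0$.

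*Proof.* Nodes become locations, accepting nodes become targets, and the operations are implemented as in the table. Each edge $\mathsf{check}\ S$ or $\mathsf{slide}\ S$ receives its own copy of the walk for $S$. We implement the edge by the following sequences, offering both directions for a slide:
$$\begin{array}{ll}\text{check:}&(x=0;x)\ \underline{(x=0;x)}\\ \text{slide upward:}&(x=0;x)\ \underline{(y<1;x)}\\ \text{slide downward:}&(y=1;y)\ \underline{(x\le1;y)}\ (x=1;x).\end{array}$$
If the underlined transition is taken after a delay $\delta$, the resulting register values are $v$, $v+\delta$ and $v-\delta$ respectively. The guards keep them in $[0,1)$.

Each sequence is duplicated from its underlined transition onward. In one version this transition is controllable, and the sequence leads to the destination of the edge. In the other it is uncontrollable, and the sequence leads to the copy of the walk. All remaining transitions are controllable. A run never leaves a copy of a walk, so it contains at most one uncontrollable transition.

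When the controller proposes to move from $v$ to $w$, the environment can start the walk on exactly the points between $v$ and $w$, endpoints included. The controller then wins if and only if the chosen point is in $S$. Thus following an accepting execution is a winning strategy. Conversely, the play of a winning strategy against an idle environment is an accepting execution. ∎

### 5.2 A grid from Euclid's algorithm

For a scale $(a,b)$, write $a=nb+c$ with $n$ an integer and $0\le c<b$.

**Lemma 3 (change of scale).**

1. There is a walk $\mathsf{init}$ that, from $v=0$, blocks if $c=0$. Otherwise it ends with $v=0$, in a node that records the parity of $n$.
2. If $c>0$, each operation at scale $(b,c)$ is performed on $[0,b)$ by a walk at scale $(a,b)$ that depends only on the parity of $n$.

*Proof.* From $v\in[0,b)$, apply $\mathsf{add}_0$ as long as possible and then $\mathsf{add}_1$. If $v\ge c$, this takes $n$ steps and ends in $v-c$. If $v<c$, it takes $n+1$ steps and ends in $v-c+b$. These are $\mathsf{sub}_0$ and $\mathsf{sub}_1$ at scale $(b,c)$, and the parity of the number of steps tells them apart.

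Similarly, apply $\mathsf{sub}_1$ and then $\mathsf{sub}_0$ as long as possible. If $v+c<b$, this takes $n$ steps and ends in $v+c$. Otherwise it takes $n+1$ steps and ends in $v+c-b$. The remaining operations are unchanged, which proves statement 2.

For statement 1, run the first procedure from $0$. It ends in $0$ if $c=0$, and otherwise in $b-c>0$ after $n+1$ steps. Record the parity, apply $\mathsf{pos}$, and return to $0$ by the second procedure. ∎

Whole programs at scale $(b,c)$ can thus be run at scale $(a,b)$. We translate their operations, and we prefix the walks used in checks and slides by the test $v<b$. These walks then accept the same subsets of $[0,b)$ as before.

Assume now that $c>0$ and that the parity of $n$ has been recorded. Define
$$\operatorname{col}(v)=\lfloor v/b\rfloor,\qquad \operatorname{row}(v)=\lfloor(v\bmod b)/c\rfloor .$$
The *grid point* $[i,j]$ is $ib+jc$, defined for $i,j\in\mathbb N$ with $jc<b$ and $ib+jc<a$. A value $v$ is *inner* if $(v\bmod b)+c<b$.

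**Lemma 4 (grid tests).** Every Boolean combination of the following properties defines a set accepted by a walk: $\operatorname{col}(v)$ is even, $v$ is inner, $\operatorname{row}(v)=0$, $\operatorname{row}(v)\equiv d\pmod3$ for a given $d$, and $v$ is a grid point.

*Proof.* Apply $\mathsf{sub}_0$ as long as possible. This takes $\operatorname{col}(v)$ steps and leaves $v\bmod b$. Continue at scale $(b,c)$. The condition of $\mathsf{add}_0$ tells whether $v$ was inner. Applying $\mathsf{sub}_0$ as long as possible takes $\operatorname{row}(v)$ steps, and leaves $0$ exactly when $v$ was a grid point. All the answers fit in the finite control. ∎

### 5.3 A single uncontrollable action

A *two-counter machine* has transitions that increment a counter, decrement a positive counter, or test that a counter is zero. We represent the counter values $(i,j)$ by any $v$ in column $i$ and row $j$, and keep $d=j\bmod3$ in the finite control.

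For the first counter, the three instructions are $\mathsf{add}_0$, $\mathsf{sub}_0$ and the test $v<b$. The zero test of the second counter is $\mathsf{check}\,\{\operatorname{row}=0\}$. To change the second counter by $\varepsilon=\pm1$, we use
$$\mathsf{slide}\,\{\text{inner, and }\operatorname{row}\equiv d\text{ or }d+\varepsilon\};\qquad \mathsf{check}\,\{\operatorname{row}\equiv d+\varepsilon\},$$
where congruences are modulo $3$.

**Lemma 5 (counters).** Every completed execution of one of these fragments performs its instruction correctly on $(\operatorname{col}(v),\operatorname{row}(v))$. Conversely, let $(B+1)c<b$, and let the instruction lead from $(i,j)$ to $(i',j')$ with $j,j'\le B$. If $[i,j]$ and $[i',j']$ are defined, the fragment has an execution from the first to the second.

*Proof.* The operations on the first counter preserve $v\bmod b$, and the zero tests are immediate. Consider a change of the second counter.

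The interval of length $c$ just below a positive multiple of $b$ contains no inner point. So the slide stays in one column. The rows it visits then form an interval of integers that contains $j$. This interval avoids $j-\varepsilon$ and $j+2\varepsilon$, which have the excluded residue. The slide therefore ends in row $j$ or $j+\varepsilon$, and the check selects the latter.

For the converse, every point $u$ between $[i,j]$ and $[i,j+\varepsilon]$ lies in one of these two rows. It is inner, because $(u\bmod b)+c\le(B+1)c<b$. ∎

**Theorem 4.** For every recursively enumerable set $K\subseteq\mathbb N$, there is a PTG with two clocks and one parameter $p\in(0,1)$ with the following properties. Every run contains at most one uncontrollable transition. For each $e\in\mathbb N$, the winning values with $\lfloor1/p\rfloor=2^e$ include a non-empty open interval if $e\in K$, and there are none if $e\notin K$.

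In particular, for one fixed such game, it is undecidable whether a given rational interval contains a winning rational value.

*Proof.* By Minsky [21], some two-counter machine $M$ halts from $(2^e,0)$ exactly when $e\in K$. Let $n=\lfloor1/p\rfloor$ and $r=1-np$. If $r>0$, let $s=p\bmod r$. We apply Lemma 2 to the following program.

1. Run $\mathsf{init}$ at scale $(1,p)$ and then at scale $(p,r)$. This ensures $r,s>0$ and records both parities.
2. At scale $(1,p)$, apply $\mathsf{add}_0$ as long as possible, reaching $[n,0]$.
3. Repeatedly decrement the first counter and then increment the second, until the first is zero.
4. Pass to scale $(p,r)$, check that the row is $0$, and simulate $M$. Accept when $M$ halts.

By Lemma 5, after step 3 we have $v<p$ and $\lfloor v/r\rfloor=n$. At scale $(p,r)$ this is column $n$, so $M$ starts from $(n,0)$. Hence acceptance with $n=2^e$ implies $e\in K$.

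Conversely, let $e\in K$ and $n=2^e$. Let $B\ge n$ bound the counters in the halting run, and take
$$p=\frac1{n+\frac1{B+2+\eta}},\qquad 0<\eta<\frac1{B+1}.$$
These values form an open interval on which $\lfloor1/p\rfloor=n$. They satisfy $p=(B+2+\eta)r$ and $s=\eta r$, so $(B+1)r<p$ and $(B+1)s<r$.

At scale $(1,p)$, the program needs only $[n,0]$ and grid points $[i,j]$ with $i<n$ and $j\le n$. At scale $(p,r)$, it needs only grid points with $i,j\le B$. All of these are defined, so Lemma 5 gives an accepting execution. ∎

### 5.4 Turn-based games

A PTG is *turn-based* if, at each location with uncontrollable transitions, the only controllable transition is a *time-out*. A time-out leads to a target, and is enabled only when no uncontrollable transition is enabled now or after any delay. So one player alone chooses the delay and the transition at each location, and loses by failing to move.

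Slides are no longer available. Instead, we use rows as time steps and columns to count earlier increments and decrements.

**Theorem 5.** Emptiness is undecidable for turn-based PTG with two clocks and one rational parameter $p\in(0,1)$.

*Proof.* We work at scale $(1,p)$ after $\mathsf{init}$, with $1=np+r$ and $0<r<p$. Walks are played by the controller, as before.

**Moves.** The environment can choose among finitely many continuations, by uncontrollable transitions with guard $x=0$ and a time-out $x>0$. A check is such a choice, between the walk for $S$ and the rest of the game.

A *jump* is the sequence
$$(y=1;y)\ (0<y<p\wedge x\le1;y)\ (x=1;x).$$
It replaces $v$ by any $w\ge0$ with $v-p<w<v$. Its middle transition belongs either to the controller, or to the environment with time-out $y\ge p$. All these locations are turn-based.

A jump from $[i,j]$ ends in column $i$ or $i-1$. Call its result *valid* if it is a grid point whose column has the parity of $i$. The valid results are exactly the points $[i,j']$ with $j'<j$. We keep $i\bmod2$ in the finite control, so validity and invalidity are both accepted by walks, by Lemma 4.

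We say that a player *descends* when that player jumps, with the following addition. After a jump of the controller, validity is checked. After a jump of the environment, the controller may switch to the walk for invalidity. A descent of the controller is thus winning if and only if the continuation is winning at some $[i,j']$ with $j'<j$. A descent of the environment is winning if and only if the continuation is winning at all these points.

**Claims.** Let $M$ be a deterministic two-counter machine started from $(0,0)$. Give its halting state an incrementing loop $t_{\rm halt}$, so that exactly one transition is enabled in each configuration. Let $t_0,t_1,\dots$ be the transitions of its run. For a set $E$ of transitions, let
$$h_E(j)=|\{j'<j:t_{j'}\in E\}|.$$
If $I$ and $D$ are the sets of increments and decrements of a counter, its value before step $j$ is $h_I(j)-h_D(j)\ge0$. By considering the last $j'<j$ with $t_{j'}\in E$, if there is one, we obtain for all $i\ge0$:
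$$\begin{aligned}h_E(j)\ge i&\iff i=0\ \text{ or }\ \exists j'<j:\ t_{j'}\in E\text{ and }h_E(j')\ge i-1,\\ h_E(j)\le i&\iff\forall j'<j:\ t_{j'}\notin E\text{ or }h_E(j')\le i-1.\end{aligned}\tag{4}$$

The game has nodes $\mathsf{AtLeast}_E$, $\mathsf{AtMost}_E$ and $\mathsf{Step}_t$. At $[i,j]$, they claim $h_E(j)\ge i$, $h_E(j)\le i$ and $t_j=t$ respectively. Moves within a row use $\mathsf{add}_0$ and $\mathsf{sub}_0$. If a required operation is blocked, the controller loses.

- **$\mathsf{AtLeast}_E$.** If $i=0$, the controller wins. Otherwise it descends to $[i,j']$ and picks $t\in E$. The environment chooses between $\mathsf{Step}_t$ at $[i,j']$ and $\mathsf{AtLeast}_E$ at $[i-1,j']$.
- **$\mathsf{AtMost}_E$.** The environment descends to $[i,j']$. The controller chooses either $\mathsf{Step}_t$ at $[i,j']$ for some $t\notin E$, or $\mathsf{AtMost}_E$ at $[i-1,j']$.
- **$\mathsf{Step}_t$.** The controller moves to a point $[i',j]$ of its choice. The environment then picks one of the following obligations, where $I$ and $D$ refer to the counter of $t$.
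  - *Source.* The controller moves to $[0,j]$. It wins if $j=0$ and $t$ leaves the initial state. Otherwise it must apply $\mathsf{sub}_0$ at scale $(p,r)$, reaching $[0,j-1]$. There it continues with $\mathsf{Step}_{t'}$, for some $t'$ that enters the source state of $t$.
  - *If $t$ is a zero test:* $\mathsf{AtMost}_I$ at $[i',j]$, or $\mathsf{AtLeast}_D$ at $[i',j]$.
  - *If $t$ is a decrement:* $\mathsf{AtLeast}_I$ at $[i',j]$, or $\mathsf{AtMost}_D$ at $[i'-1,j]$.

**Soundness.** We show by induction on $j$ that a node that is winning at $[i,j]$ makes a true claim. The nodes $\mathsf{AtLeast}$ and $\mathsf{AtMost}$ refer only to rows below $j$, and (4) applies.

For $\mathsf{Step}_t$, the source obligation shows that $M$ is in the source state of $t$ before step $j$. For a zero test, the other obligations give $h_I(j)\le i'\le h_D(j)$, so the counter is zero. For a decrement, they give $h_I(j)\ge i'>h_D(j)$, so the counter is positive. Thus $t$ is enabled, and $t=t_j$ by determinism.

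**Completeness.** By the same induction, every true claim at a grid point with $j<n$ is winning. For $\mathsf{AtLeast}$ and $\mathsf{AtMost}$, the controller follows (4). For $\mathsf{Step}_t$, it chooses $i'=h_I(j)$, and $t'=t_{j-1}$ if $j>0$. The point $[i',j]$ is defined, because $i'\le j<n$.

**Reduction.** After $\mathsf{init}$, the controller moves to any $[0,j]$ by $\mathsf{add}_0$ at scale $(p,r)$, and enters $\mathsf{Step}_{t_{\rm halt}}$. If $M$ does not halt, no $p$ is winning. If $t_j=t_{\rm halt}$, then every $p$ with $n>j$, $r>0$ and $jr<p$ is winning. An example is the rational number with $1/p=j+1+1/(j+2)$. Since halting is undecidable [21], so is emptiness. ∎

## 6 Conclusion

We determined for which numbers of clocks, parametric clocks and parameters the emptiness problem of parametric timed reachability games is decidable. Two clocks and one parameter suffice for undecidability, both for an integer parameter and for a bounded rational one. The hard games can have one zone per location. State-space abstractions remain useful for speed, but a termination guarantee for games has to constrain the backward computation as well.

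Our classification concerns the general model. We have not classified turn-based games or games with a bounded adversary, and in particular Section 5 says nothing about integer parameters. We have also left aside the exact complexity of the decidable cases. For tools, a natural next step is to identify structural conditions that exclude both the set subtraction of Section 3 and the grid of Section 5.
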